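\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\indeg}{\operatorname{in}}
\newcommand{\outdeg}{\operatorname{out}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title[The Simplex Algorithm under Random Edge Noise]{The Worst Case of the Simplex Algorithm\\under Random Edge Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that each step of the simplex algorithm is replaced, with probability $\eps>0$, by a step along a uniformly random improving edge. For all $d\ge3$ we construct linear programs with $d$ variables and at most $n$ inequalities on which \emph{every} pivot rule then needs at least $(c(\eps/d)^{11}n)^{\lfloor (d-1)/2\rfloor}$ steps in expectation, where $c>0$ is absolute.
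For fixed $d$ and $\eps$ with $(d,\eps)\neq(4,1)$ this is tight up to a constant factor, even for acyclic unique sink orientations.
In particular, the worst case of random edge is $\Theta(n^{\lfloor (d-1)/2\rfloor})$ in every fixed dimension $d\ge3$ other than four. On all simple 4-polytopes $O(n)$ expected steps suffice if a fixed positive fraction of the steps is steered by a suitable rule that knows the whole orientation.
\end{abstract}

\maketitle

\section{Introduction}

A bounded nondegenerate linear program with $d$ variables and $n$ inequalities asks for the best vertex of a simple $d$-polytope with at most $n$ facets. The \emph{simplex algorithm} walks there along improving edges, and a \emph{pivot rule} selects the edge in each step. Starting with Klee and Minty \cite{KM}, many deterministic rules were shown to be slow. In fixed dimension several classical ones can take $\Theta(n^{\lfloor d/2\rfloor})$ steps \cite{AZ}, which is the order of the largest possible number of vertices \cite{McM}.

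Much shorter paths always exist: from every vertex there is an improving path of length $n^{O(\log d)}$ to the optimum \cite{Kalai92,KK}. One hope for finding short paths has been randomization, since a random step ought to break out of a carefully built trap. We show that random steps can themselves be used to build a trap, and that no pivot rule escapes from it.

\paragraph{Random Edge}
The \emph{random edge} rule picks an improving edge uniformly at random. It is also studied on \emph{acyclic unique sink orientations} (AUSOs), a combinatorial generalization of linear objective functions. Matou\v{s}ek and Szab\'o \cite{MS} proved a superpolynomial lower bound for AUSOs of cubes, later improved by Hansen and Zwick \cite{HZ}. Friedmann, Hansen, and Zwick \cite{FHZ} obtained $2^{\Omega(n^{1/4})}$ for linear programs. In these examples the dimension grows with $n$, as it does in Milatz's polylogarithmic lower bounds for fixed $n-d$ \cite{Milatz}. The general upper bound of G\"artner and Kaibel \cite{GK} is $13/\sqrt d$ times the number of vertices.

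\paragraph{Fixed Dimension}
On 3-polytopes all rules are linear, and Kaibel, Mechtel, Sharir, and Ziegler \cite{KMSZ} estimated the constants. Our starting point is Gillmann's theorem \cite{Gillmann} that random edge takes $O(n)$ expected steps on every AUSO of a dual cyclic 4-polytope, although these polytopes have quadratically many vertices. He raised the question whether this speed is due to the rule or to the special polytopes. He also proposed small dimensions as a place to look for geometric properties that make linear programs easier than AUSOs. We know of no published superlinear lower bound for random edge in a fixed dimension, and of no published general upper bound $o(n^{\lfloor d/2\rfloor})$.

\subsection{Results}

In this paper a pivot rule is completely arbitrary. It may use randomness, the history of the walk, and unlimited computation on the whole input. A rule is run \emph{with noise $\eps$} if in each step, independently with probability $\eps$, its choice is replaced by a uniformly random improving edge. Noise $1$ turns every rule into random edge. The model is a directed version of the biased random walks of Azar et al.\ \cite{ABKLP}. Throughout, we write
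\[
r:=\lfloor (d-1)/2\rfloor .
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n>d\ge3$ and $0<\eps\le1$ there are a simple $d$-polytope with at most $n$ facets, a generic linear objective function, and a starting vertex, such that every pivot rule run with noise $\eps$ takes at least
\[
\bigl(c\,(\eps/d)^{11}\,n\bigr)^{r}
\]
steps in expectation.
\end{theorem}

Taking $n=\lceil 2(d/\eps)^{11}/c\rceil$ gives $2^r$ steps. Hence no pivot rule is polynomial in $d$ and $n$ when it is run with constant noise, or even with noise $1/d$. In fixed dimension we have matching upper bounds.

\begin{theorem}\label{thm:upper}
Fix $d\ge3$. Consider any AUSO of a simple $d$-polytope with $n$ facets, and any starting vertex.
\begin{enumerate}
\item[(a)] If $d\ne4$, random edge takes $O(n^r)$ steps in expectation.
\item[(b)] If $d=4$ and $0<\eps<1$ is fixed, there is a pivot rule, using the whole orientation, that takes $O(n)$ steps in expectation when run with noise $\eps$.
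\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $d\ge3$ and $0<\eps\le1$ with $(d,\eps)\ne(4,1)$. On simple $d$-polytopes with at most $n$ facets, the worst-case expected number of steps of the best pivot rule run with noise $\eps$ is $\Theta(n^r)$, both for linear objective functions and for AUSOs. For $d\neq4$ this is also the worst case of random edge.
\end{corollary}

So a little steering extends Gillmann's linear bound to all simple 4-polytopes, while in dimension five a little noise forces $\Omega(n^2)$ steps. In every fixed odd dimension random edge can visit a constant fraction of the number of vertices allowed by the Upper Bound Theorem. In even dimensions $d\ge6$ it always saves a factor of order $n$ against that number.

Section~\ref{sect:prelims} collects the tools. Sections~\ref{sect:lower} and~\ref{sect:upper} prove the two theorems, along the following lines.

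\paragraph{Tapes}
We encode $r$ planar diagrams, called tapes, in a polytope of dimension $2r+1$. A vertex places a head on each tape. All heads have the same horizontal position, which we call the shuttle. Moving a head to a higher track is always improving. Whether the shuttle moves left or right depends on the slopes of the tracks under the heads.

\paragraph{Doubling}
We make two copies of one tape and reset the other tapes between the visits to the two copies. To reset a head, all its tracks are merged and then split again. At the split, noise sends the head to one of the lowest tracks, whatever the rule prefers. The tapes take turns at being copied, so $r$ rounds multiply the running time by about $2^r$ and the number of facets by about $2$. The inner rounds get only few spare tracks and sometimes fail. The outer rounds recover from every such failure, and this is why no factor $\log n$ is lost.

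Running a smaller instance twice goes back to \cite{KM} and was used for random edge in \cite{MS}. The use of long paths to control the timing of random steps is taken from \cite{FHZ}.

\paragraph{Balanced Vertices}
In dimension $2k$ all but $O(n^{k-1})$ vertices have equal in- and out-degree, and away from the exceptions the graph satisfies a $k$-dimensional isoperimetric inequality. We apply it to the sets on which the expected remaining running time is large. The resulting iteration over scales is modeled on De Giorgi's method for elliptic equations.

\subsection{Notation}

Objective functions are maximized. A linear function is \emph{generic} if it is not constant on any edge. An AUSO of a simple polytope is an acyclic orientation of its graph in which every nonempty face has exactly one sink. Orienting each edge in its improving direction gives an AUSO. We write $V$ for the vertex set, $v\to u$ for an arc, and $\indeg(v)$, $\outdeg(v)$ for the degrees. For $X\subseteq V$, the number of edges with exactly one end in $X$ is $\partial(X)$. Finally, $a_+:=\max(a,0)$.

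\section{Preliminaries}\label{sect:prelims}

\subsection{Acyclic Unique Sink Orientations}

Consider an AUSO of a simple $d$-polytope with $n$ facets. We use the standard way of counting vertices by their degrees \cite{McM,Kalai88}. The in-edges of a vertex $v$ span a face, and $v$ is the unique sink of that face. Let $I(v)$ be the set of facets containing the face. Then $|I(v)|=\outdeg(v)$, and $I(v)$ determines $v$. So at most $\binom ni$ vertices have out-degree $i$. The reverse of an AUSO of a simple polytope is an AUSO (see \cite{JKK}), so the same bound holds for in-degree $i$. In particular $|V|=O(n^{\lfloor d/2\rfloor})$ for fixed $d$.

Now let $d=2k\ge4$. A vertex is \emph{balanced} if its in-degree is $k$. Let $\mu(X)$ be the number of unbalanced vertices in $X$. For fixed $k$ the count above gives
\begin{equation}\label{eq:count}
|V|=O(n^k),\qquad \mu(V)=O(n^{k-1}).
\end{equation}

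\begin{lemma}\label{lem:iso}
If $d=2k\ge4$, every $X\subseteq V$ satisfies
\[
|X|^{1-1/k}\le 2^d\bigl(\partial(X)+\mu(X)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the family of the $k$-sets $I(v)$ for balanced $v\in X$, and let $\mathcal J$ be the family of their $(k-1)$-subsets. Number the facets and write the sets as increasing tuples. The Loomis--Whitney inequality \cite{LW} bounds the $(k-1)$-st power of the size of a finite set of $k$-tuples by the product of the sizes of its $k$ projections omitting one coordinate. Thus $|\mathcal I|^{k-1}\le|\mathcal J|^k$.

The facets in a set $J\in\mathcal J$ intersect in a $(k+1)$-face that meets $X$. The sink of this face has in-degree at least $k+1$, and the graph of the face is connected. So the face contains an unbalanced vertex of $X$ or an edge with exactly one end in $X$. A vertex or an edge lies in at most $\binom d{k-1}<2^d$ faces of dimension $k+1$. Therefore $|\mathcal J|\le(2^d-1)(\partial(X)+\mu(X))$. The claim follows since $|X|^{1-1/k}\le|\mathcal I|^{1-1/k}+\mu(X)$.
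\end{proof}

\subsection{Fair Walks}

A random walk along the arcs of an AUSO is \emph{$q$-fair} if, conditioned on any history, it takes each outgoing arc of its current vertex with probability at least $1/q$. A pivot rule run with noise $\eps$ is $q$-fair for all $q\ge d/\eps$. Given any history, the rest of a $q$-fair walk is again $q$-fair.

\begin{lemma}\label{lem:chernoff}
Let $m$ and $p$ be positive integers. Suppose that each of $8mp$ trials succeeds with probability at least $1/p$, conditioned on the past. Then the probability of fewer than $m$ successes is at most $e^{-m}$.
\end{lemma}

\begin{proof}
The number of successes stochastically dominates a binomial variable with mean $8m$. By Chernoff's bound, that variable is below $4m$ with probability at most $e^{-m}$.
\end{proof}

\subsection{Polytopes from Tapes}

Fix $W>0$ and use coordinates $(w,z)$ on the strip $[0,W]\times\R$. The direction of decreasing $w$ is \emph{inward}, that of increasing $w$ is \emph{outward}, and that of increasing $z$ is \emph{up}.

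\begin{definition}
A \emph{tape} is a nonempty finite plane graph in the strip, together with finitely many vertical lines in the interior of the strip, its \emph{seams}. The edges of the graph are straight and not vertical, and we call them \emph{segments}. Each node is of one of three kinds.
\begin{itemize}
\item An \emph{end} has degree one and lies on the boundary of the strip.
\item A \emph{crossing} lies on a seam and has one segment on either side.
\item A \emph{fork} lies neither on a seam nor on the boundary. It has one segment on one side and two on the other.
\end{itemize}
Segments meet seams only in crossings. Moreover, the segments carry positive weights such that, at each fork, the weight of the single segment is the sum of the other two weights, and its slope is the weighted mean of the other two slopes.
\end{definition}

A vertical line through no fork meets the graph in finitely many points. These are the \emph{tracks} at that abscissa, and they are numbered from the bottom.

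Take $r\ge2$ tapes such that no abscissa belongs to forks or seams of two different tapes. A \emph{state} consists of an abscissa $w$, the \emph{shuttle}, and a point with abscissa $w$ on each of the graphs, its \emph{head}. We require that $w\in\{0,W\}$ or that one head is at a fork or a crossing. For a head at a crossing, the state also specifies a \emph{side}, inner or outer. There are three kinds of moves.

\begin{itemize}
\item In a \emph{shuttle move}, $w$ changes and all heads follow segments until the next state is reached. A head at a fork may follow any of its three segments. A head at a crossing may follow only the segment on the specified side. A head arriving at a crossing gets the side from which it came. The \emph{force} of the move is the sum of the slopes of the $r$ segments followed.
\item In a \emph{jump}, a head that is not at a fork or a crossing goes to the next track above or below.
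\item In a \emph{slide}, a head at a crossing goes one place up or down in the list
\[
(1,\text{inner}),\ (1,\text{outer}),\ (2,\text{inner}),\ (2,\text{outer}),\ \dots
\]
of tracks and sides on its seam.
\end{itemize}
Jumps and slides beyond the top or the bottom of a tape also count as moves, but they do not lead to states. With this convention every state has exactly $2r+1$ moves.

\begin{proposition}\label{prop:polytope}
Suppose the tapes have $m$ segments in total. Then there is a simple $(2r+1)$-polytope with at most $6m$ facets, and a generic linear function, such that the states are vertices and the moves from a state are the edges at that vertex. Jumps and slides are improving exactly if they go up. A shuttle move with positive force is improving exactly if it goes outward. One with negative force is improving exactly if it goes inward.
\end{proposition}

\begin{proof}
We first turn a single tape into a convex function. For a tape without seams this is the usual lifting of a balanced graph, familiar from tropical geometry.

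Let the seams be at $s_1<\dots<s_p$. They cut the strip into panels $0,\dots,p$. Write $\omega_e$ for the weight of a segment $e$ and $z=z_e(w)$ for its line. Choose $\theta>0$ smaller than the distance between any two crossings. On panel $l$ put
\[
g_l(w,z):=\sum_e\omega_e\,\bigl(z-l\theta-z_e(w)\bigr)_+ ,
\]
where $e$ runs over the segments of the panel at abscissa $w$. At the abscissas of forks the function is defined by continuity.

Consider the graph in this panel, shifted up by $l\theta$. By the condition on weights and slopes, the affine function $\sum\omega_e(z-l\theta-z_e(w))$, summed over the segments below a point, does not change when the point passes over a fork. So $g_l$ is affine on each region of the shifted graph. It has a strictly convex bend along each segment. Hence it is convex, and these regions are its domains of linearity. Prolong the segments slightly beyond the panel, and then extend $g_l$ to the plane as the maximum of its affine pieces.

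Choose $Z$ such that all shifted graphs lie in $|z|<Z$. On $[0,W]\times[-Z,Z]$ define, for a large number $M$,
\[
h(w,z):=\max_{0\le l\le p}\Bigl(g_l(w,z)+M\sum_{a=1}^{l}(w-s_a)\Bigr).
\]
Term $l$ is the largest one on panel $l$, except within distance $O(1/M)$ of the seams. Near $s_l$ only the terms $l-1$ and $l$ matter. They agree on the polygonal curve
\[
w=s_l+\bigl(g_{l-1}(w,z)-g_l(w,z)\bigr)/M ,
\]
which is the graph of a function of $z$ with Lipschitz constant $O(1/M)$. The two shifted segments belonging to a crossing $(s_l,z)$ each meet this curve once. As $M\to\infty$, the height of the meeting point tends to $z+(l-1)\theta$ for the inner segment and to $z+l\theta$ for the outer one. Thus every crossing becomes two nodes of degree three, and these nodes appear on the curve in the order used for slides. A panel has at most one more region than it has segments, so $h$ has at most twice as many affine pieces as the tape has segments.

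Let $h_1,\dots,h_r$ be the functions of the $r$ tapes, with a common $Z$, and let $Y$ exceed all their values. Define $P\subset\R^{2r+1}$ by
\[
0\le w\le W,\qquad -Z\le z_i\le Z,\qquad h_i(w,z_i)\le y_i\le Y\qquad(1\le i\le r).
\]
These are at most $2m+3r+2\le6m$ linear inequalities. At a point of $P$, at most two of those with index $i$ are tight, unless $(w,z_i)$ is a node of degree three or an endpoint of a seam curve. In that case at most three are tight. For large $M$, these exceptional values of $w$ differ for different tapes and are not $0$ or $W$. So at most $2r+1$ inequalities are tight anywhere, and $P$ is simple.

A state gives a point with $y_i=h_i(w,z_i)$ for all $i$, at which $2r+1$ inequalities are tight. Each move keeps $2r$ of them tight, so the moves are precisely the edges at this vertex.

Take the objective function $z_1+\dots+z_r$. Along a shuttle move it changes by the force times the change of $w$. Along a jump only one $z_i$ changes. Along a slide one $z_i$ changes by an amount bounded away from zero, and the others change by $O(1/M)$. This gives the stated orientations for large $M$. A small generic perturbation of the objective function preserves them.
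\end{proof}

\section{Runtime analysis: the lower bound}\label{sect:lower}

Until Section~\ref{sect:lower:proof} we assume $d=2r+1\ge5$. Put $q:=\lceil 2d/\eps\rceil$, so that $q\ge4r+2\ge10$. All walks in this section are $q$-fair. For $t\ge0$ define the integers
\[
D_t:=q(t+q),\quad S_t:=32q^2D_t^2,\quad K_t:=3S_t,\quad Q_t:=50qS_t,\quad G_t:=17qQ_t .
\]
They increase with $t$, and $S_{t+2}\le2S_t$. Since $G_t\le27200\,D_t^4$ and $D_t\ge100$, we also have $\log_2(2G_t)\le D_t$.

\subsection{Building the Blocks}

Fix $T\ge0$ and let $W:=T+2$. Index the tapes modulo $r$. For each \emph{level} $t=0,\dots,T+1$ and each $i$ we construct a tape $B_t^i$. Tape $t\bmod r$ is the \emph{leading} tape of level $t$, and its head is the leading head. For $t\ge1$ put
\[
s_{t,i}:=t+k/r,\qquad\text{where } 0\le k<r \text{ and } k\equiv i-t \pmod r .
\]
The seams of $B_t^i$ will be at $s_{1,i},\dots,s_{t,i}$. Whenever a line that we draw meets a seam, we subdivide it by a crossing. In the range $w\ge t+1$, the tape $B_t^i$ will have no forks or seams, and between $Q_t$ and $4Q_t$ tracks.

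Each $B_0^i$ consists of $Q_0$ horizontal lines. Now let $t\ge1$. Choose $\alpha_t>0$ larger than $r$ times the absolute value of every slope in the tapes of level $t-1$.

\paragraph{The tapes that are not leading}
Let $i\not\equiv t$ and $s:=s_{t,i}$. For $w\le s$, the tape $B_t^i$ consists of $B_{t-1}^i$ and, above it, $G_t$ parallel lines of slope $\alpha_t$. These lines form the \emph{guard}. There are between $G_t$ and $2G_t$ tracks at $w=s$.

For $w\ge s$ the tape consists of two binary trees whose roots are joined by a horizontal segment, the \emph{trunk}. The leaves of the inner tree are the tracks at $w=s$. The leaves of the outer tree are $Q_t$ points on the line $w=W$ with the same mean height as the inner leaves. The trunk lies at this height.

Both trees have the following shape. Starting at the root there is a path of $D_t$ forks, and the lower branch of the $a$-th fork is a single segment to the $a$-th lowest leaf. These $D_t$ segments are the \emph{teeth}. The upper branch of the last of these forks carries a binary tree of minimum depth on the remaining leaves, respecting their order. So a path from the root to a leaf contains at most $2D_t$ forks.

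Give the forks abscissas in $(s,s+1/r)$, changing strictly monotonically along every path from an inner leaf to an outer leaf. Starting at the trunk, draw each segment in the direction of the centroid of the leaves descending from it. Let its weight be the proportion of these leaves among all leaves of its tree. Then the condition on weights and slopes holds at each fork. By induction from the leaves, each branch at a fork lies in the convex hull of the fork and the leaves of the branch. The two hulls at a fork meet only in the fork, so the drawing is plane.

\paragraph{The leading tape}
Let $j\equiv t$, so that $s_{t,j}=t$. Choose $\beta_t$ larger than $r$ times the absolute value of every slope used so far, including $\alpha_t$ and the slopes in the new trees.

Let $C_1$ be the part of $B_{t-1}^j$ with $w\le t$. Since $j$ is not leading at level $t-1$, it has $Q_{t-1}$ tracks at $w=t$. Continue each of them outward with slope $-\beta_t$, and call this bundle of lines $I_1$. Above $C_1\cup I_1$ draw a bundle $O_1$ of $K_t$ parallel lines of slope $\beta_t$ across the whole strip. Above all this put a vertical translate $C_2,I_2,O_2$ of the same picture. The result is $B_t^j$. For $w\ge t+1$ it has $2(Q_{t-1}+K_t)$ tracks, a number between $Q_t$ and $4Q_t$.

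\medskip

We apply Proposition~\ref{prop:polytope} to the tapes $B_{T+1}^i$. For $t\le T$ they contain vertical translates of the part of $B_t^i$ with $w\le t+1$, as produced by the recursion. We call these the \emph{$t$-blocks}. A state is \emph{$t$-confined} if $w\le t+1$ and every head lies in a $t$-block. A walk from such a state \emph{escapes} when some head first leaves its $t$-block.

\begin{lemma}\label{lem:wall}
Let $0\le t\le T$. A walk from a $t$-confined state escapes eventually, and it does so by an upward jump or slide. This move takes a head to the lowest track of a guard, or of a bundle $O_a$, of level $t+1$.
\end{lemma}

\begin{proof}
To pass $w=t+1$, the walk must take an outward shuttle move from the seam of the leading tape of level $t+1$. In a $t$-confined state the head on that tape would follow a segment of slope $-\beta_{t+1}$. This slope outweighs the others, so the move is not improving. All other shuttle moves keep the heads in their blocks, and downward moves are not improving. Every state has an upward jump, so the walk cannot end in a state. Finally, the track directly above a $t$-block is of the stated kind.
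\end{proof}

\subsection{Trips of the Shuttle}

Let $1\le t\le T$. Start in a $t$-confined state and fix a direction, inward or outward, and a target seam. We follow the walk until the shuttle reaches the target or the walk \emph{derails}. Derailing means that it escapes from its $t$-blocks, or that it reaches a state off the target in which some shuttle move has zero force or a force whose sign is against the chosen direction. We call this part of the walk a \emph{trip}.

A trip is \emph{good} if it has at most $S_t$ steps, and every head that runs through a trunk of level $t$ and then leaves the tree behind that trunk does so along a tooth.

\begin{lemma}\label{lem:trip}
A trip is good with probability at least $1-(r+1)e^{-t-q}$.
\end{lemma}

\begin{proof}
During a trip all shuttle moves go in the chosen direction, and all available ones in this direction are improving. In a state whose abscissa lies in the interval reserved for the forks of one tape and level, the head of that tape is at a fork and cannot jump. So each level $1,\dots,t$ stops the shuttle at no more than $r$ seams and $4(r-1)D_t$ forks. The number of shuttle moves is therefore at most
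\[
tr+4t(r-1)D_t+1<4trD_t\le2D_t^2 .
\]

Before the trip ends, a shuttle move in the chosen direction is available unless a head is on the wrong side of a crossing. In that case one upward slide corrects the side or ends the trip. Group the steps into pairs, and call a pair a success if it contains a shuttle move or if the trip is over after it. Each pair succeeds with conditional probability at least $q^{-2}$. A trip that is not over after $S_t$ steps has fewer than $2D_t^2$ successes among its first $16q^2D_t^2$ pairs. By Lemma~\ref{lem:chernoff} this has probability at most $e^{-2D_t^2}\le e^{-t-q}$.

Now suppose a head has run through a trunk of level $t$. Whenever it arrives at one of the next $D_t$ forks during the trip, the following step takes the tooth with probability at least $1/q$. It misses all teeth with probability at most $(1-1/q)^{D_t}\le e^{-t-q}$. Each head runs through at most one such trunk in a trip.
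\end{proof}

\subsection{Doubling the Running Time}

A state is \emph{$t$-ready} if $w=t+1$, every head is on one of the lowest $Q_t/2$ tracks of a $t$-block, and the leading head of level $t$ is on one of the lowest $2S_{t+1}$ tracks of its block. Let $N_t$ be the infimum of the expected number of steps until the escape from the $t$-blocks, over all $q$-fair walks from $t$-ready states. Clearly $N_0\ge1$.

\begin{proposition}\label{prop:double}
For $1\le t\le T$ we have $N_t\ge2(1-2^{-t-1})N_{t-1}$.
\end{proposition}

\begin{proof}
Start in a $t$-ready state, and let $j$ be the leading tape of level $t$. Guards, trees, and the symbols $C_a,I_a,O_a$ refer to level $t$ in the current $t$-blocks. We follow the walk through seven phases. In each phase we assume that no earlier phase has failed, where a trip fails if it is not good. We use repeatedly that a jump or slide raises the track number of a head by at most one, and that shuttle moves preserve track numbers in ranges where the tape has no forks.

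\emph{Phase 1: going in.} Consider the inward trip with target $w=t$, and suppose it is good. Head $j$ stays on the lowest
\[
2S_{t+1}+S_t\le6S_{t-1}\le Q_{t-1}/2
\]
tracks of $I_1$. Any other head stays on the lowest $Q_t/2+S_t\le Q_t$ tracks of its block until it enters its outer tree. It then runs through the trunk and along a tooth. Afterwards it stays on the lowest $D_t+S_t\le2S_t\le Q_{t-1}/2$ tracks. So no head escapes, the slope $-\beta_t$ of $I_1$ keeps the force negative, and the trip does not derail. Since $j$ is not leading at level $t-1$, the trip ends in a $(t-1)$-ready state.

\emph{Phase 2: the first inner run.} This phase lasts until the walk escapes from its $(t-1)$-blocks. Its conditional expected length is at least $N_{t-1}$. We assume nothing about what happens in it. By Lemma~\ref{lem:wall}, it ends with $w\le t$ and with one head on the lowest track of its guard or of $O_1$. The other heads are still in their $(t-1)$-blocks.

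\emph{Phase 3: recovering.} Consider the outward trip with target $w=t$, which may be empty, and suppose it is good. In $S_t$ steps no head gets past track $S_t+1$ of its guard or of $O_1$. Hence every head is in its $(t-1)$-block or on a line of slope at least $\alpha_t$, and at least one head is on such a line. By the choice of $\alpha_t$ the force is positive. So the trip reaches $w=t$.

\emph{Phase 4: waiting at $w=t$.} This phase lasts until head $j$ is on $O_1$, and it may be empty. As long as head $j$ is in $C_1$, the shuttle cannot move. Indeed, an outward move would follow $I_1$ and have negative force. An inward move would have positive force, because another head is on its guard. Head $j$ needs at most $2Q_{t-1}$ upward slides, and each step is such a slide with probability at least $1/q$.

The phase fails if it is not over after $16qQ_{t-1}$ steps. No head passes the top of its guard in this time, because
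\begin{equation}\label{eq:guard}
1+2S_t+16qQ_{t-1}\le G_t .
\end{equation}
By Lemma~\ref{lem:chernoff}, failure has probability at most $e^{-2Q_{t-1}}\le e^{-t-q}$. Otherwise head $j$ is now on one of the lowest $S_t+1$ tracks of $O_1$.

\emph{Phase 5: going out.} Consider the outward trip with target $w=t+1$, and suppose it is good. Head $j$ stays on $O_1$, as $2S_t+1\le K_t$. By \eqref{eq:guard}, no other head escapes before it enters its inner tree. It leaves its outer tree along a tooth and then stays on the lowest $2S_t$ tracks. The slope $\beta_t$ of $O_1$ keeps the force positive, so the trip reaches $w=t+1$.

\emph{Phase 6: waiting at $w=t+1$.} This phase lasts until head $j$ reaches the lowest track of $I_2$. While head $j$ is on $O_1$ and the state is $t$-confined, the shuttle cannot move inward. It cannot move outward either, by Lemma~\ref{lem:wall}. The seam at $t+1$ does not belong to tape $j$, so head $j$ can jump up in every step. It needs at most $K_t$ jumps.

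The phase fails if it is not over after $8qK_t=24qS_t$ steps. In this time the other heads stay on the lowest $2S_t+24qS_t\le Q_t/2$ tracks of their blocks. By Lemma~\ref{lem:chernoff}, failure has probability at most $e^{-K_t}\le e^{-t-q}$.

\emph{Phase 7: the second inner run.} The argument of Phase~1 applies again, with $I_2$ in place of $I_1$. After one more good trip the state is $(t-1)$-ready. From there the walk needs at least $N_{t-1}$ steps in expectation to escape from its $(t-1)$-blocks.

There are four trips and two waiting phases. The probability of any failure is at most
\[
(4r+6)e^{-t-q}\le(q+4)e^{-q}e^{-t}\le2^{-t-1}.
\]
So each of the two inner runs is started from a $(t-1)$-ready state with probability at least $1-2^{-t-1}$. They are disjoint in time and precede the escape from the $t$-blocks. Adding their expected lengths proves the claim.
\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}\label{sect:lower:proof}

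\begin{proof}
First let $d=2r+1\ge5$. Start in a $T$-ready state. Since $\prod_{t\ge1}(1-2^{-t-1})\ge\frac12$, Proposition~\ref{prop:double} shows that every $q$-fair walk takes at least $2^{T-1}$ steps in expectation.

It remains to count segments. Level $0$ has $Q_0$ of them on each tape. At level $t\ge1$, a tape that is not leading gains at most $tG_t+4G_t+2Q_t$ segments. The leading tape gains $Q_{t-1}+(t+1)K_t$ segments and is then doubled. Each of these numbers is at most
\[
(t+q)G_t=27200\,q^6(t+q)^3 .
\]
The segments introduced at level $t$ are doubled at most $(T-t)/r+2$ times. Moreover, $\sum_{t\ge0}(t+q)^32^{-t/r}=O(q^4)$ because $r\le q$. Summing over the $r$ tapes and using Proposition~\ref{prop:polytope}, we find that the polytope has at most $Aq^{11}2^{T/r}-2$ facets, for an absolute constant $A$.

For $d=2r+2\ge6$, use the same construction with $q=\lceil2d/\eps\rceil$ and take the product with an interval. Add the new coordinate to the objective function and start at its optimal value. The walk never changes this coordinate, and there are two more facets.

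If $n\ge Aq^{11}$, take $T:=\lfloor r\log_2(n/(Aq^{11}))\rfloor$. The polytope then has at most $n$ facets, and the expected number of steps is at least
\[
2^{T-1}\ge\frac14\Bigl(\frac n{Aq^{11}}\Bigr)^r .
\]
As $q\le3d/\eps$, this gives the theorem with a suitable $c$. If $n<Aq^{11}$ and $c$ is small enough, the claimed bound is at most $1$, and a simplex will do.

Finally let $d\in\{3,4\}$, so that $r=1$. There is an $m$-gon with a linear function and a vertex from which the only maximal improving path has $m-2$ edges. Take its product with one or two intervals as above, or a simplex if $n$ is too small for this.
\end{proof}

\section{Runtime analysis: the upper bound}\label{sect:upper}

For odd $d$, Theorem~\ref{thm:upper} follows from $|V|=O(n^r)$. So fix an AUSO in dimension $d=2k$. We treat two cases together:
\[
\text{(a) } k\ge3 \text{ and } \eps=1,\qquad\qquad \text{(b) } k=2 \text{ and } \eps<1 .
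\]
The letter $C$ denotes constants that depend only on $d$ and $\eps$.

Define $E:V\to\R$ by $E=0$ at the sink and
\begin{equation}\label{eq:value}
E(v)=1+\frac{\eps}{\outdeg(v)}\sum_{v\to u}E(u)+(1-\eps)\min_{v\to u}E(u)
\end{equation}
elsewhere. Then $E(v)$ is the expected number of steps from $v$, under noise $\eps$, of the rule that picks an out-neighbor with smallest $E$. In case (a) it is the expected number of steps of random edge.

\subsection{Choosing a Vertex}

Let $0<\eta<1$ be a constant to be fixed later. Fix a linear order on $V$ in which all arcs point forward, and let $U(v)$ consist of $v$ and all later vertices. Choose $v_0$ to maximize $E(v)-\mu(U(v))/\eta$. Put $U:=U(v_0)$ and $E_0:=E(v_0)$. Then
\begin{equation}\label{eq:max}
\max_{v\in V}E(v)\le E_0+\mu(V)/\eta .
\end{equation}
For $\rho>0$ define
\[
R_\rho:=\{v\in U: E(v)>E_0-\rho\}.
\]
Each of these sets contains $v_0$.

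\begin{lemma}\label{lem:sparse}
We have $E\le E_0$ on $U$, and $\mu(R_\rho)\le2\eta\rho$ for $1\le\rho\le E_0$.
\end{lemma}

\begin{proof}
By the choice of $v_0$, every $u\in U$ satisfies
\[
0\le\mu\bigl(U\setminus U(u)\bigr)\le\eta\bigl(E_0-E(u)\bigr).
\]
This proves the first claim. The last vertex $v$ of $R_\rho$ has $E(v)>0$. By \eqref{eq:value} it has an out-neighbor $u$ with $E(u)\ge E(v)-1>E_0-2\rho$. Since $R_\rho\subseteq U\setminus U(u)$, the second claim follows.
\end{proof}

\subsection{\boldmath Investigating the Sets $R_\rho$}

\begin{proposition}\label{prop:decay}
Let $1\le\rho\le E_0$ and $x:=|R_\rho|/\rho+\mu(R_\rho)$. Then
\[
|R_{\rho/4}|\le Cx\sqrt{|R_\rho|}\quad\text{in case (a)},\qquad |R_{\rho/4}|\le Cx^2\quad\text{in case (b)}.
\]
The constant $C$ does not depend on $\eta$.
\end{proposition}

\begin{proof}
Write $R:=R_\rho$ and $\mu:=\mu(R)$. On $U$ define $f:=(E-E_0+\rho)_+$. Then $0\le f\le\rho$, and $f$ is positive exactly on $R$. For $v\in U$ other than the sink, let $\bar f(v)$ be the mean and $f_{\min}(v)$ the minimum of $f$ over the out-neighbors of $v$. By \eqref{eq:value} we have $f\le\mathbf 1_R+\eps\bar f+(1-\eps)f_{\min}$, that is,
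\begin{equation}\label{eq:sub}
a(v):=\bar f(v)-f(v)+\mathbf 1_R(v)\ \ge\ (1-\eps)\bigl(\bar f(v)-f_{\min}(v)\bigr)\ \ge\ 0 .
\end{equation}
Put $a:=0$ at the sink.

Let $U'\subseteq U$ be a final segment of the order. No arc leaves $U'$, so every function $g$ on $U$ satisfies
\begin{equation}\label{eq:parts}
\sum_{\substack{v\to u\\ v\in U'}}\bigl(g(u)-g(v)\bigr)+\sum_{\substack{v\to u\\ v\notin U',\,u\in U'}}g(u)
=\sum_{u\in U'}\bigl(\indeg(u)-\outdeg(u)\bigr)g(u).
\end{equation}
For $g=f$ the right side is at most $d\rho\mu$. Hence
\begin{equation}\label{eq:mass}
\sum_{v\in U'}\outdeg(v)\,a(v)+\sum_{\substack{v\to u\\ v\notin U',\,u\in U'}}f(u)\ \le\ d|R|+d\rho\mu\ =\ d\rho x .
\end{equation}
As $f>\rho/2$ on $R_{\rho/2}$, we conclude:
\begin{equation}\label{eq:cut}
\text{at most $2dx$ arcs enter $U'$ at a vertex of $R_{\rho/2}$.}
\end{equation}
This also shows $x\ge\frac14$. Indeed, either $v_0$ is unbalanced and $\mu\ge1$, or $k$ arcs enter $U$ at $v_0$.

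Let $\Delta$ be the sum of $|f(u)-f(v)|$ over the arcs $v\to u$ inside $U$. Such an arc has exactly one end in $R_s$ for a set of $s\in[\rho/4,\rho/2]$ of measure at most $|f(u)-f(v)|$. Average over $s$ and use \eqref{eq:cut} for the arcs entering $U$. We obtain a set $X=R_s$ with
\begin{equation}\label{eq:X}
R_{\rho/4}\subseteq X\subseteq R_{\rho/2},\qquad \partial(X)+\mu(X)\le4\Delta/\rho+(2d+1)x .
\end{equation}

\emph{Case (b).} For an arc $v\to u$ inside $U$ we have $|f(u)-\bar f(v)|\le d(\bar f(v)-f_{\min}(v))$. So \eqref{eq:sub} gives
\[
|f(u)-f(v)|\le\Bigl(\frac d{1-\eps}+1\Bigr)a(v)+\mathbf 1_R(v).
\]
By \eqref{eq:mass} with $U'=U$ we get $\Delta\le C\rho x$. Now \eqref{eq:X} and Lemma~\ref{lem:iso} yield $|X|\le Cx^2$.

\emph{Case (a).} Apply \eqref{eq:parts} with $U'=U$ and $g=f^2$, and expand
\[
f(u)^2-f(v)^2=\bigl(f(u)-f(v)\bigr)^2+2f(v)\bigl(f(u)-f(v)\bigr).
\]
Since $\bar f-f\ge-\mathbf 1_R$, this gives
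\[
\sum_{\substack{v\to u\\ v\in U}}\bigl(f(u)-f(v)\bigr)^2\le d\rho^2\mu+2d\rho|R|\le2d\rho^2x .
\]
At most $d|R|$ terms are nonzero, so $\Delta\le C\rho\sqrt{x|R|}$ by Cauchy--Schwarz. As $x\le2|R|$, it follows from \eqref{eq:X} that
\begin{equation}\label{eq:bdry}
\partial(X)+\mu(X)\le C\sqrt{x|R|}.
\end{equation}

Next we improve Lemma~\ref{lem:iso} for the set $X$, which is narrow by \eqref{eq:cut}. Put $\ell:=\lceil(2^{d+3}dx)^{3/2}\rceil$. We claim that
\begin{equation}\label{eq:narrow}
|X|\le2^{d+2}\ell^{1/3}\bigl(\partial(X)+\mu(X)\bigr).
\end{equation}
For $|X|<\ell$ this follows from Lemma~\ref{lem:iso}, because $1-1/k\ge2/3$. Otherwise cut $X$ into pieces of $\ell$ consecutive vertices and a smaller remainder. There are at least $|X|/(2\ell)$ full pieces.

Let $X'$ be a full piece, and let $b(X')$ be the number of edges between $X'$ and $V\setminus X$. Apply \eqref{eq:cut} to the final segments starting at the first vertex of $X'$ and just after its last vertex. This shows that at most $4dx$ edges join $X'$ to the rest of $X$. By Lemma~\ref{lem:iso},
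\[
\ell^{2/3}\le2^d\bigl(4dx+b(X')+\mu(X')\bigr)\le\tfrac12\ell^{2/3}+2^d\bigl(b(X')+\mu(X')\bigr).
\]
Summing over the full pieces proves \eqref{eq:narrow}.

Since $x\ge\frac14$, we have $\ell^{1/3}\le C\sqrt x$. So \eqref{eq:bdry} and \eqref{eq:narrow} give $|X|\le Cx\sqrt{|R|}$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:upper}}

\begin{proof}
Suppose that $1\le\rho\le E_0$ and
\begin{equation}\label{eq:small}
|R_\rho|\le\eta\rho^2 .
\end{equation}
Then $x\le3\eta\rho$ by Lemma~\ref{lem:sparse}. In both cases Proposition~\ref{prop:decay} gives $|R_{\rho/4}|\le9C\eta^{3/2}\rho^2$. Fix $\eta$ so small that $9C\sqrt\eta\le1/16$. Then \eqref{eq:small} also holds with $\rho/4$ in place of $\rho$.

If $|V|\le\eta E_0^2$, then $E_0\ge1$ and \eqref{eq:small} holds for $\rho=E_0$. By iteration it holds for some $\rho<1$. This is impossible, because $R_\rho$ contains $v_0$. Hence $E_0<\sqrt{|V|/\eta}$. With \eqref{eq:max} and \eqref{eq:count} we obtain
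\[
\max_{v\in V}E(v)=O(n^{k/2}+n^{k-1})=O(n^{k-1})=O(n^r).\qedhere
\]
\end{proof}

Corollary~\ref{cor:main} follows from the two theorems, since random edge run with any noise is still random edge.

\section{Remarks}

\subsection{Other Kinds of Noise}

The lower bound uses only fairness. So in fixed dimension the bound $\Omega(n^r)$ applies to every randomized rule that gives each improving edge at least some fixed positive probability, however these probabilities depend on the geometry and on the past. We have not tried to reduce the exponent $11$, and we have not estimated the bit size of the inequalities. For random edge itself, and as a function of $n$ alone, the bound of \cite{FHZ} is stronger than the bound $2^{\Omega(n^{1/11})}$ that follows from Theorem~\ref{thm:lower}.

\subsection{Dimension Four}

Corollary~\ref{cor:main} does not cover plain random edge on 4-polytopes, and we do not determine its worst case. For $k=2$, the argument for \eqref{eq:narrow} gives a factor of order $x$ instead of $\sqrt x$, and the iteration no longer closes. Steering repairs this, because \eqref{eq:sub} then controls the differences of $f$ directly rather than through their squares. The steering rule in Theorem~\ref{thm:upper}(b) is computed from the whole oriented graph. Like a diameter bound, this result does not by itself give an efficient algorithm. It would be interesting to find a local rule with the same guarantee.

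\subsection{Conclusion}

The linear running time found in \cite{Gillmann} is not a general property of random edge in fixed dimension. It fails from dimension five on, and it fails there for every rule that takes a fixed positive share of random steps. In each fixed dimension $d\ge3$ other than four, linear programs are as hard for random edge as arbitrary AUSOs, up to a constant factor. Among these fixed dimensions, only dimension four leaves room for the linearity of the objective function to improve the order of the worst case.

\end{document}
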